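# Sharp thresholds for premature convergence in the kinetic description of genetic algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borghi and Pareschi proved that the kinetic (infinite-population) model of a genetic algorithm approaches the global minimizer under sufficiently strong Boltzmann selection, and left rank-based selection open. We determine how far this guarantee extends. For rank selection with uniform blending weight $\gamma\le 1/2$ and small Gaussian mutations of size $\sigma$, the model has an exact search radius $\rho=\sigma\sqrt{2\log 2}/\gamma$. On a coercive $C^2$ objective with non-degenerate critical points, a point that is the strict minimizer within distance $\rho$ traps the population forever, while a point with a better one within that distance does not. The population concentrates near the unique global minimizer if, before mutation, it starts in a sublevel set of diameter less than $\rho$. For Boltzmann selection we find the exact critical inverse temperature for objectives with two-sided quadratic growth, in every dimension and for every crossover vector and mutation size. Above it, the long-run mean squared error of the population mean has an explicit bound that does not depend on the starting point. Below it, this error can be arbitrarily large.

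**Contents.** 1 Introduction · 2 The kinetic model and a growth estimate · 3 Convergence analysis for rank-based selection · 4 Convergence analysis for Boltzmann selection · 5 Conclusions

## 1 Introduction

Population-based metaheuristics search for a global minimum by letting many trial points interact. In a genetic algorithm (GA), selection favors good points, mutation explores around them, and crossover mixes them. The best known way for this process to fail is premature convergence, in which the population gathers at a local minimizer and stays there.

Kinetic theory makes it possible to study this failure separately from sampling noise. Borghi and Pareschi [1] described a large real-coded GA by an equation for the law of one individual. They proved that, with Boltzmann selection, its mean comes arbitrarily close to the global minimizer when the inverse temperature $\alpha$ is large enough. Their argument gives no necessary condition on $\alpha$. It also does not cover rank selection, which they modeled, simulated and left for future analysis. Propagation of chaos for fitness-based selection was later proved in [2], while the analysis of rank-based selection is listed as open in both [2] and [3].

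Related results point in opposite directions. Without crossover, selection-mutation dynamics concentrate on global optima when mutations are small [4]. With midpoint crossover one obtains Fisher's infinitesimal model. For that model, in one dimension and with selection acting on mortality, there are solutions concentrated at merely local optima [5, 6]. For binary strings with ranking selection, Cerf [7] found a threshold, in terms of selection pressure, crossover and mutation, for keeping the best individual. To our knowledge, the transition between local and global behavior has not been located for the model of [1].

In this work we locate it, with exact constants, for both selection mechanisms (Table 1). The obstruction is the same in both cases. A rare individual in a better basin almost always mates with the majority, so its children are pulled away from that basin. At distance $D$, mutation undoes this displacement with probability roughly $e^{-\gamma^2D^2/2\sigma^2}$, and selection has to make up for the loss. This effect is known in population genetics as gene swamping [8]. We show that this balance determines the behavior of the nonlinear model for all times.

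**Table 1.** Thresholds for the kinetic model with blending weight $\gamma\le 1/2$.

| Selection | Setting | Threshold |
|---|---|---|
| Rank ($S=2$) or tournament of size $S$ | Assumption 3.1, small $\sigma$ | search radius $\rho=\sigma\sqrt{2\log S}/\gamma$ |
| Boltzmann | worst case under Assumption 4.1, any $\sigma$ | $\alpha_c=\gamma^2/(\mu\sigma^2)$ |

Section 2 recalls the model and proves a growth estimate for rare individuals. Section 3 treats rank-based selection, and Section 4 treats Boltzmann selection with an arbitrary crossover vector. Section 5 discusses the scope of the results.

## 2 The kinetic model and a growth estimate

We seek the minimizer $x^\star$ of a continuous function $\mathcal E:\mathbb R^d\to\mathbb R$. We write $B_r(x)$ for closed balls and $G_\sigma$ for the density of $\mathcal N(0,\sigma^2I_d)$, and we identify measures with their densities. We set
$$m[f]=\int y\,df(y),\qquad M_x[f]=\int|y-x|^2\,df(y).$$

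### 2.1 Selection, crossover and mutation

Given a population $f$, two parents $X,X_*$ are drawn independently from $\eta[f]=R[f]\,f$. Their child is
$$X'=(1-\gamma)\odot X+\gamma\odot X_*+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_d),$$
where $\gamma\in[0,1]^d$, $\sigma>0$, and $\odot$ is the componentwise product. Let $g[f]$ be the law of $X'$. For $\tau\in(0,1]$, the kinetic model of [1] is
$$f_{k+1}=(1-\tau)f_k+\tau\,g[f_k].\tag{2.1}$$
We abbreviate $R_k=R[f_k]$ and $\eta_k=\eta[f_k]$.

**Boltzmann selection** is given by $R[f](x)=e^{-\alpha\mathcal E(x)}/\int e^{-\alpha\mathcal E}df$ with $\alpha>0$.

**Rank-based selection** is given, for an integer $S\ge2$ and an objective whose level sets are Lebesgue null, by
$$R[f](x)=S\,f\big(\mathcal E\ge\mathcal E(x)\big)^{S-1}.\tag{2.2}$$
Here $\eta[f]$ is the law of the best of $S$ independent samples from $f$, so $\eta[f](\mathcal E>\ell)=f(\mathcal E>\ell)^S$. The case $S=2$ is exactly the Rank Selection of [1].

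We work in the class $\mathcal M=\{G_\sigma*\pi:\pi\in\mathcal P_2(\mathbb R^d)\}$ of populations that have undergone a mutation, and write $f_0=G_\sigma*\pi_0$. This class is preserved by (2.1). Its elements have full support, so they satisfy the hypothesis $x^\star\in\operatorname{supp}f_0$ of [1, Theorem 4.1].

### 2.2 Growth of rare individuals

For $\nu\in\mathcal P_2(\mathbb R^d)$, define
$$\mathcal L_\nu(f)=\int\log\big((2\pi\sigma^2)^{d/2}f(z)\big)\,d\nu(z).$$
The bound $G_\sigma\le(2\pi\sigma^2)^{-d/2}$ and Jensen's inequality give
$$\mathcal L_\nu(f_k)\le0\quad\text{for all }k,\qquad \mathcal L_\nu(f_0)\ge-\frac1{2\sigma^2}\iint|z-y|^2\,d\nu(z)\,d\pi_0(y).\tag{2.3}$$

The next lemma adapts the elementary half of the Donsker–Varadhan variational formula [9]. We will sum it over generations, as in the regret bounds that connect population genetics with multiplicative weights [10].

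**Lemma 2.1.** *Let $(Z,Z')$ have a joint density with both marginals equal to $\nu$, and let $q(z|z')$ be the conditional density of $Z$ given $Z'$. Assume that $\log q(Z|Z')$ and $\log R_k(Z)$ are integrable. If $Y\sim\eta_k$ is independent of $(Z,Z')$, then*
$$\frac{\mathcal L_\nu(f_{k+1})-\mathcal L_\nu(f_k)}{\tau}\ge\mathbb E\log R_k(Z)+\mathbb E\log\frac{G_\sigma\big(Z'-(1-\gamma)\odot Z-\gamma\odot Y\big)}{q(Z|Z')}.\tag{2.4}$$
*The same bound holds with $\gamma$ replaced by $1-\gamma$.*

*Proof.* Restricting the first parent to the set where $q(\cdot|z')>0$, we have
$$g[f_k](z')\ge\iint\frac{G_\sigma(z'-(1-\gamma)\odot z-\gamma\odot y)\,R_k(z)f_k(z)}{q(z|z')}\;q(z|z')\,dz\,d\eta_k(y).$$
Take logarithms, apply Jensen's inequality, and integrate against $\nu(dz')$. Since $Z$ also has law $\nu$, the difference $\mathcal L_\nu(g[f_k])-\mathcal L_\nu(f_k)$ is at least the right-hand side of (2.4). Concavity of $\mathcal L_\nu$ then gives (2.4). The last claim follows by exchanging the parents. ∎

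## 3 Convergence analysis for rank-based selection

In this section selection is given by (2.2), and all components of the crossover vector equal a number $\gamma$. By exchanging the parents we may assume $\gamma\in[0,1/2]$. We define the *search radius*
$$\rho=\frac{\theta\sigma}{\gamma}\in(0,\infty],\qquad\theta=\sqrt{2\log S}.$$

**Assumption 3.1.** The objective $\mathcal E$ is $C^2$, has bounded sublevel sets and a unique global minimizer $x^\star$, and all its critical points are non-degenerate.

Each sublevel set then contains finitely many critical points. In particular, level sets are Lebesgue null and regular values are dense.

**Theorem 3.1.** *Let $\mathcal E$ satisfy Assumption 3.1, and fix $S\ge 2$, $\tau\in(0,1]$ and $\rho_0>0$. In each case below there are constants $\sigma_0,\delta,c,C>0$, independent of $\sigma$, $\gamma$ and $\pi_0$, such that the conclusion holds for all $\sigma\le\sigma_0$.*

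*(i) (Trapping.) Let $\mathcal E(x)>\mathcal E(x_0)$ whenever $0<|x-x_0|\le\rho_0$. If $\rho\le\rho_0$ and $\pi_0$ is supported in $B_\delta(x_0)$, then*
$$M_{x_0}[f_k]\le Ce^{-c\sigma k}M_{x_0}[f_0]+C\sigma\qquad\text{for all }k\ge0.$$
*Moreover, for $\rho\le\rho_0$ the model has a steady state $f$ with $M_{x_0}[f]\le C\sigma$.*

*(ii) (Escape.) Let $\mathcal E(z)<\mathcal E(x_0)$ for some $z$ with $|z-x_0|<\rho_0$. If $\rho\ge\rho_0$, then for every $\pi_0$ there is $k\le C/\sigma^2$ with $M_{x_0}[f_k]>\delta$.*

*(iii) (Global convergence.) Fix $\epsilon>0$ and a level $\ell_0\ge\mathcal E(x^\star)$ with $\operatorname{diam}\{\mathcal E\le\ell_0\}<\rho_0$. If $\rho\ge\rho_0$ and $\pi_0$ is supported in $\{\mathcal E\le\ell_0\}$, then*
$$M_{x^\star}[f_k]\le\epsilon\qquad\text{for all }k\ge C/\sigma^2.$$

The constant has a simple interpretation. The quantity $\theta\sigma$ is the speed of a Gaussian branching random walk with $S$ children [11], and $\gamma|z-x_0|$ is the speed at which crossover pulls a lineage away from $z$. A similar comparison of speeds decides persistence in a moving habitat [12].

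For (i) we construct an invariant set from two functionals. An exponential moment controls the tails as long as the bulk stays near $x_0$, and a convex energy keeps the bulk near $x_0$ as long as the tails are small. For (ii) we apply Lemma 2.1 on a ball of radius $O(\sigma)$ around $z$. For (iii) we use the same estimate twice, first to confine the population and then to bring it to $x^\star$.

**Remark 3.1.**

- For a fixed value $\rho=\rho_0$, parts (i) and (ii) classify every point $x_0$, except those that minimize $\mathcal E$ on $B_\rho(x_0)$ with a tie.
- For fixed $\gamma>0$ we have $\rho\to0$ as $\sigma\to0$, so every local minimizer eventually becomes a trap. Under the quasi-invariant scaling $\gamma\to\varepsilon\gamma$, $\sigma^2\to\varepsilon\sigma^2$ of [1] we have $\rho\to\infty$, so (iii) applies to every compactly supported $\pi_0$. The transition occurs when $\gamma$ is of order $\sigma$.

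**Remark 3.2 (sharpness of (iii)).** For $a\ne0$ and large $J$, let
$$\mathcal E(x)=-\log\big(e^{-J|x|^2/2}+2e^{-J|x-a|^2/2}\big).$$
The critical points are $x=ta$, where $t$ is a zero of $t-\big(1+\tfrac12e^{-J|a|^2(t-1/2)}\big)^{-1}$. The second derivative of this function has a single simple zero, so there are at most three zeros counted with multiplicity. Its signs at $t=0,\frac14,\frac34,1$ alternate, so there are exactly three, all simple. Thus Assumption 3.1 holds, with a local minimizer $x_0$ near $0$ and the global minimizer near $a$. The growth conditions of [1, Assumption 4.1] also hold.

The set $\{\mathcal E\le0\}$ contains $x_0$ and lies within distance $\sqrt{2\log4/J}$ of $\{0,a\}$. Fix $s\in(0,1)$, then take $J$ large and $\sigma$ small. The solution starting from $\mathcal N(x_0,\sigma^2I_d)$ is trapped if $\rho\le(1-s)|a|$, and it concentrates near $x^\star$ if $\rho\ge(1+s)|a|$. Hence the constant $\sqrt{2\log S}$ in (iii) cannot be increased. In particular, [1, Theorem 4.1] does not extend to Rank Selection.

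In the proofs, $C$ and $c$ denote positive constants independent of $\sigma,\gamma,k$ and $\pi_0$. Terms $o(1)$ tend to zero with $\sigma$, uniformly in $\gamma,k$ and $\pi_0$.

### 3.1 An invariant set and proof of Theorem 3.1(i)

Assume $x_0=0$ and $\mathcal E(0)=0$. By compactness there is $r>\rho_0$ with $\mathcal E>0$ on $B_r(0)\setminus\{0\}$.

We first extend $\mathcal E$ convexly from a neighborhood of $0$. Let $Q$ be its quadratic Taylor polynomial at $0$, and let $\chi$ be a smooth compactly supported function equal to one on $B_1(0)$. For small $\delta_0>0$, the function $W=Q+\chi(\cdot/\delta_0)(\mathcal E-Q)$ satisfies
$$W=\mathcal E\ \text{ on }B_{\delta_0}(0),\qquad\lambda I_d\le\nabla^2W\le\Lambda I_d\ \text{ on }\mathbb R^d$$
for some $\lambda,\Lambda>0$. Set $\delta_1=\min\{\delta_0/2,(r-\rho_0)/3\}$ and $V(x)=e^{\theta|x|/\sigma}$, and define
$$\mathcal I=\Big\{f\in\mathcal M:\ \int V\,df\le He^{\theta\delta_1/\sigma},\ \int W\,df\le e_0\Big\}.$$

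**Lemma 3.1.** *There are $H\ge1$ and $e_0\in(0,1]$ such that, for small $\sigma$ and $\rho\le\rho_0$, every $f\in\mathcal I$ satisfies $\int V\,dg[f]\le He^{\theta\delta_1/\sigma}$.*

*Proof.* We have $V(X')\le V((1-\gamma)X+\sigma\xi)\,V(X_*)^\gamma$. Since $R[f]\le S$, Jensen's inequality gives $\mathbb E\,V(X_*)^\gamma\le(SH)^\gamma e^{\theta\gamma\delta_1/\sigma}$. Hence
$$\int V\,dg[f]\le(SH)^\gamma\int\psi\Big(\frac{(1-\gamma)x}{\sigma}\Big)\,e^{-\theta\gamma(|x|-\delta_1)/\sigma}\,V(x)\,R[f](x)\,df(x),\tag{3.1}$$
where $\psi(u)=\mathbb E\,e^{\theta(|u+\xi|-|u|)}$. Note that $\psi\le C_0:=\mathbb E\,e^{\theta|\xi|}$. By dominated convergence, $\psi(u)\to e^{\theta^2/2}=S$ as $|u|\to\infty$.

Put $r_1=(r+\rho_0)/2$. Fix $\beta\in(S^{2-2r_1/\rho_0},1)$, and choose $H$ with $C_0\sqrt{S/H}\le1-\beta$. We split (3.1) into three regions.

*The region $|x|\le\delta_1$.* Here $e^{-\theta\gamma(|x|-\delta_1)/\sigma}V(x)\le e^{\theta\delta_1/\sigma}$. Since $\eta[f]$ has mass one and $\gamma\le1/2$, the contribution is at most
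$$C_0\sqrt{SH}\,e^{\theta\delta_1/\sigma}\le(1-\beta)He^{\theta\delta_1/\sigma}.$$

*The region $\delta_1<|x|\le r$.* Let $\ell>0$ be the minimum of $\mathcal E$ on the closure of this region. The set $\{\mathcal E\ge\ell\}$ avoids a fixed neighborhood of $0$, so $R[f](x)\le Sf(\mathcal E\ge\ell)\le Ce_0$. The total factor multiplying $V(x)$ in (3.1) is therefore at most $C_0\sqrt{SH}\,Ce_0$. We choose $e_0$ so that this is at most $\beta$.

*The region $|x|>r$.* Here $|(1-\gamma)x|\ge r/2$, so $\psi\le S+o(1)$. For small $\sigma$ we have $|x|-\delta_1-\sigma\log(SH)/\theta\ge r_1$. Also $\rho\le\rho_0$ means $\theta\gamma/\sigma\ge\theta^2/\rho_0$. The total factor multiplying $V(x)$ is therefore at most
$$S\,(S+o(1))\,e^{-\theta^2r_1/\rho_0}=(1+o(1))\,S^{2-2r_1/\rho_0}\le\beta.$$

The last two regions together contribute at most $\beta\int V\,df$, which completes the proof. ∎

**Lemma 3.2.** *For small $\sigma$, every $f\in\mathcal I$ satisfies*
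$$\int W\,dg[f]\le(1-c\sigma)\int W\,df+C\sigma^2.$$

*Proof.* Since $\delta_1\le\delta_0/2$, the bound on $\int V\,df$ gives, for small $\sigma$,
$$\int_{|x|>\delta_0}(1+|x|^2)\,df\le\sigma^2.\tag{3.2}$$
Let $X_1,\dots,X_S$ be independent samples from $f$, and put $W_i=W(X_i)$. If all samples lie in $B_{\delta_0}(0)$, the best one has $W$-value at most $\min\{W_1,W_2\}$. In any case its value is at most $\sum_iW_i$. By (3.2),
$$\int W\,d\eta[f]\le\int W\,df-\tfrac12\,\mathbb E|W_1-W_2|+C\sigma^2.\tag{3.3}$$

The quantity $\frac12\mathbb E|W_1-W_2|=\int_0^\infty f(W>t)\big(1-f(W>t)\big)\,dt$ is concave in $f$. Write $f=G_\sigma*\pi$, and let $\xi'$ be an independent copy of $\xi$. Concavity and Taylor's formula give
$$\mathbb E|W_1-W_2|\ge\int\mathbb E\,|W(y+\sigma\xi)-W(y+\sigma\xi')|\,d\pi(y)\ge c\sigma\int|\nabla W|\,d\pi-\Lambda d\sigma^2.$$
Now $|\nabla W(y)|\ge\lambda|y|$ and $\int|y|\,d\pi\ge\int|x|\,df-\sigma\sqrt d$. By (3.2) we also have $\int W\,df\le\frac\Lambda2\big(\delta_0\int|x|\,df+\sigma^2\big)$. Together these yield
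$$\mathbb E|W_1-W_2|\ge c\sigma\int W\,df-C\sigma^2.$$
Finally, convexity and the Hessian bound give $\int W\,dg[f]\le\int W\,d\eta[f]+\Lambda d\sigma^2/2$. The claim follows from (3.3). ∎

*Proof of Theorem 3.1(i).* For small $\sigma$, the two lemmas show that $g$ maps $\mathcal I$ into itself. Since $\mathcal I$ is convex, it is invariant under (2.1).

Choose $\delta\le\delta_1$ with $\Lambda\delta^2\le e_0$. Since $H\ge C_0$, we have $f_0\in\mathcal I$ for small $\sigma$. Lemma 3.2 then gives
$$\int W\,df_{k+1}\le(1-c\tau\sigma)\int W\,df_k+C\tau\sigma^2\qquad\text{for all }k.$$
Iterating and using $\lambda|x|^2\le2W(x)\le\Lambda|x|^2$ proves the estimate.

The measures $\pi$ with $G_\sigma*\pi\in\mathcal I$ form a non-empty, convex, weakly compact set. The map induced on it by $g$ is weakly continuous. Indeed, weak convergence of $\pi$ implies $L^1$ convergence of $G_\sigma*\pi$, and hence of $\eta[G_\sigma*\pi]$. The Schauder–Tychonoff theorem gives a fixed point $f=g[f]$, and Lemma 3.2 gives $\int W\,df\le C\sigma$. ∎

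### 3.2 An invasion estimate and proof of Theorem 3.1(ii)

For $A>0$, let $(U,U')$ have density proportional to $G_1(u'-u)$ on $B_A(0)\times B_A(0)$. We write $\mathcal L_z$ for $\mathcal L_\nu$ when $\nu$ is the law of $z+\sigma U$.

**Lemma 3.3.** *Let $0<r<\rho_0\le\rho$. There are $A,c_0>0$ and $p\in(0,1/2)$, depending only on $d$, $S$ and $r/\rho_0$, with the following property. If*
$$f_k\Big(\mathcal E\le\max_{B_{A\sigma}(z)}\mathcal E\Big)\le p\qquad\text{and}\qquad M_z[\eta_k]^{1/2}+A\sigma\le r,\tag{3.4}$$
*then $\mathcal L_z(f_{k+1})\ge\mathcal L_z(f_k)+c_0\tau$.*

*Proof.* Apply Lemma 2.1 to $Z=z+\sigma U$ and $Z'=z+\sigma U'$. With $h(u)=\int_{B_A(0)}G_1(u'-u)\,du'$, we have $q(Z|Z')=G_\sigma(Z'-Z)/h(U')$. The second term on the right of (2.4) equals
$$\mathbb E\log h(U')-\frac{\gamma}{\sigma^2}\,\mathbb E\big[(Z'-Z)\cdot(Z-Y)\big]-\frac{\gamma^2}{2\sigma^2}\,\mathbb E|Z-Y|^2.$$

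We bound these three terms in turn. The density of $U'$ is proportional to $h$ on $B_A(0)$, and $-h\log h\le1-h$. Therefore
$$\epsilon_A:=-\mathbb E\log h(U')\le\frac{|B_A(0)|}{\int_{B_A(0)}h}-1\longrightarrow0\qquad\text{as }A\to\infty.$$
Since $(Z,Z')$ is exchangeable and independent of $Y$,
$$\mathbb E\big[(Z'-Z)\cdot(Z-Y)\big]=-\tfrac12\,\mathbb E|Z'-Z|^2\le0.$$
Finally, $\gamma^2/(2\sigma^2)=\log S/\rho^2$, and $\mathbb E|Z-Y|^2\le r^2$ by (3.4).

The first condition in (3.4) gives $R_k(Z)\ge S(1-p)^{S-1}$. The right-hand side of (2.4) is therefore at least
$$c_0:=\Big(1-\frac{r^2}{\rho_0^2}\Big)\log S+(S-1)\log(1-p)-\epsilon_A,$$
which is positive for small $p$ and large $A$. ∎

*Proof of Theorem 3.1(ii).* Fix $r\in(|z-x_0|,\rho_0)$ and take $A,c_0,p$ from Lemma 3.3. Choose $s>0$ with $\min_{B_s(x_0)}\mathcal E>\max_{B_s(z)}\mathcal E$.

Suppose that $M_{x_0}[f_k]\le\delta$ and $A\sigma\le s$. The two left-hand sides in (3.4) are then at most $\delta/s^2$ and $|z-x_0|+\sqrt{S\delta}+A\sigma$. So (3.4) holds when $\delta$ and $\sigma$ are small.

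If $M_{x_0}[f_k]\le\delta$ for $k=0,\dots,n-1$, then (2.3) and Lemma 3.3 give
$$0\ge\mathcal L_z(f_n)\ge-C/\sigma^2+nc_0\tau.$$
Hence $n\le C/\sigma^2$. ∎

### 3.3 Mass in sublevel sets and proof of Theorem 3.1(iii)

We start with a moment bound. Suppose that a sublevel set is contained in $B_s(x^\star)$ and that its complement has $f_k$-mass at most $1/(2S)$. Then $R_k\le1/2$ on the complement, so $M_{x^\star}[\eta_k]\le s^2+M_{x^\star}[f_k]/2$. By convexity of the squared norm,
$$M_{x^\star}[f_{k+1}]\le(1-\tau/2)\,M_{x^\star}[f_k]+\tau(s^2+d\sigma^2).\tag{3.5}$$

By compactness we can choose $\delta>0$ such that
$$K:=\{\mathcal E\le\ell_0+2\delta\}\ \text{ has diameter less than }\rho_0,\qquad\{\mathcal E\le\mathcal E(x^\star)+2\delta\}\subset B_{\sqrt\epsilon/2}(x^\star).$$
Fix regular values $\ell_1\in(\ell_0,\ell_0+\delta)$ and $\ell_2\in(\mathcal E(x^\star),\mathcal E(x^\star)+\delta)$. Fix $r\in(\operatorname{diam}K,\rho_0)$ and take $A,c_0,p$ from Lemma 3.3. Let $L_K$ be a Lipschitz constant for $\mathcal E$ on the $1$-neighborhood of $K$. Put $\overline M=2\rho_0^2+2d$, and fix $w\in(0,1/(2S)]$ with $\operatorname{diam}K+(Sw\overline M)^{1/2}<r$.

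For $\ell\in\{\ell_1,\ell_2\}$, we call a step $k$

- *confined* if $f_k(K^c)\le w$ and $M_{x^\star}[f_k]\le\overline M$;
- *$\ell$-good* if $f_k(\mathcal E\le\ell+L_KA\sigma)\ge p$.

We also define $\Phi_k^\ell=\sup\{\mathcal L_z(f_k):\mathcal E(z)\le\ell\}$, which is at most $0$ by (2.3).

**Proposition 3.1.** *For small $\sigma$, $\rho\ge\rho_0$ and $\ell\in\{\ell_1,\ell_2\}$, the following hold.*

*(a) If $k$ is confined and not $\ell$-good, then $\Phi^\ell_{k+1}\ge\Phi^\ell_k+c_0\tau$.*

*(b) If $k$ is $\ell$-good, then $\Phi^\ell_{k+1}\ge-C_1\log(1/\sigma)$.*

*(c) If $j$ is $\ell$-good, the steps $j,\dots,j+i-1$ are confined, and $L_K(A\sigma+i\sqrt\sigma)\le\delta$, then*
$$f_{j+i}(\mathcal E>\ell+\delta)\le(1-\tau p)^i\,f_j(\mathcal E>\ell)+C\sigma.$$

*Proof.* (a) Let $\mathcal E(z)\le\ell$, so that $z\in K$. The first condition in (3.4) holds because $k$ is not $\ell$-good. For the second, note that $R_k\le Sw$ on $K^c$ and
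$$|y-z|\le\operatorname{diam}K+|y-x^\star|\,\mathbf 1_{K^c}(y).$$
Thus $M_z[\eta_k]^{1/2}\le\operatorname{diam}K+(Sw\overline M)^{1/2}$. For small $\sigma$, Lemma 3.3 applies to every such $z$.

(b) The set $F=\{\mathcal E\le\ell+L_KA\sigma\}$ is contained in $K$, and $\eta_k(F)\ge f_k(F)\ge p$. Cover $K$ by at most $C\sigma^{-d}$ cubes of side $\sigma$. One of them, say $P$, satisfies $\eta_k(P\cap F)\ge c\sigma^d$.

Since $\ell$ is a regular value, $|\nabla\mathcal E|$ is bounded below near $\{\mathcal E=\ell\}$. Following the gradient flow from a point of $P\cap F$, we find $z$ with $\mathcal E(z)\le\ell$ within distance $C\sigma$ of $P$.

With probability at least $cp\sigma^d$, the parents satisfy $X\in P\cap F$ and $X_*\in F$. In that event $\gamma|X_*-X|\le\gamma\rho_0\le\theta\sigma$, so $(1-\gamma)X+\gamma X_*$ lies within $C\sigma$ of $z$. It follows that $(2\pi\sigma^2)^{d/2}f_{k+1}\ge c\sigma^d$ on $B_{A\sigma}(z)$, which proves (b).

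(c) For $0\le t\le i$, set $\ell^{(t)}=\ell+L_K(A\sigma+t\sqrt\sigma)$ and $u_t=f_{j+t}(\mathcal E>\ell^{(t)})$. At a confined step,
$$\mathbb E|X'-X|^2\le2\gamma^2S\overline M+d\sigma^2\le C\sigma^2.$$
If $t<i$ and $\mathcal E(X')>\ell^{(t+1)}$, then either $\mathcal E(X)>\ell^{(t)}$ or $|X'-X|>\sqrt\sigma$. By Markov's inequality,
$$u_{t+1}\le(1-\tau)u_t+\tau(u_t^S+C\sigma).$$
We have $u_0\le1-p$. If $C\sigma\le p(1-p)$, induction gives $u_t\le1-p$ and $u_{t+1}\le(1-\tau p)u_t+C\tau\sigma$. Iterating proves (c). ∎

*Proof of Theorem 3.1(iii).* Let $n=1+\lceil C_1\log(1/\sigma)/(c_0\tau)\rceil$. For small $\sigma$, part (c) applies to all $i\le2n$.

If an $\ell$-good step is followed by $n$ confined steps, one of these is $\ell$-good. Otherwise (b) and (a) would make $\Phi^\ell$ positive.

Now suppose that $j_0$ is $\ell$-good, that $k>j_0+2n$, and that all steps before $k$ are confined. By the previous observation, the last $\ell$-good step $j<k-n$ satisfies $j\ge k-2n$. Part (c) then gives
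$$f_k(\mathcal E>\ell+\delta)\le(1-\tau p)^n+C\sigma=o(1).\tag{3.6}$$

We show by induction that every step is confined. Since $\ell_1>\ell_0$, we have $f_0(\mathcal E>\ell_1)=o(1)$. Also $M_{x^\star}[f_0]\le\rho_0^2+d\sigma^2$. So step $0$ is confined and $\ell_1$-good. Suppose that all steps before $k$ are confined. Then (3.5) with $s=\rho_0$ gives $M_{x^\star}[f_k]\le\overline M$. Moreover,
$$f_k(K^c)\le f_k(\mathcal E>\ell_1+\delta)=o(1),$$
by (c) with $j=0$ if $k\le2n$, and by (3.6) otherwise. These bounds are uniform in $k$, so the induction closes for small $\sigma$.

Finally, take $\ell=\ell_2$. By (2.3), $\Phi_0^{\ell_2}\ge\mathcal L_{x^\star}(f_0)\ge-C/\sigma^2$. By (a), some step $j_0\le C/\sigma^2$ is $\ell_2$-good. For all $k>j_0+2n$, estimate (3.6) allows us to use (3.5) with $s=\sqrt\epsilon/2$. After $t$ further steps,
$$M_{x^\star}[f_{k+t}]\le(1-\tau/2)^t\,\overline M+\epsilon/2+2d\sigma^2.$$
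For small $\sigma$, this is at most $\epsilon$ once $t$ exceeds a constant. ∎

## 4 Convergence analysis for Boltzmann selection

We now consider Boltzmann selection with any $\sigma>0$ and any crossover vector $\gamma\in[0,1]^d$. The relevant measure of crossover strength is
$$\Gamma^2:=\max_{|e|=1}\min\big\{|\gamma\odot e|^2,\,|(1-\gamma)\odot e|^2\big\}=\min_{t\in[0,1]}\max_{1\le i\le d}\big(t\gamma_i^2+(1-t)(1-\gamma_i)^2\big).\tag{4.1}$$
The equality is the minimax theorem, applied to $t$ and the probability vector $(e_i^2)_i$. Taking $t=1/2$ shows that $\Gamma^2\le1/2$. Uniform blending with weight $\gamma\le1/2$ has $\Gamma=\gamma$. Swapping components, with a non-constant $\gamma\in\{0,1\}^d$, has $\Gamma^2=1/2$.

**Assumption 4.1.** The objective is continuous and, for some $0<\mu\le L$,
$$\frac\mu2|x-x^\star|^2\le\mathcal E(x)-\mathcal E(x^\star)\le\frac L2|x-x^\star|^2\qquad\text{for all }x\in\mathbb R^d.$$

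No convexity is required, and there may be any number of local minimizers. For example, the Rastrigin function satisfies the assumption with $\mu=2$ and $L=2+40\pi^2$.

**Theorem 4.1.** *Fix $d\ge1$, $\gamma\in[0,1]^d$, $\tau\in(0,1]$ and $\sigma,\mu>0$, and set*
$$\alpha_c=\frac{\Gamma^2}{\mu\sigma^2}.$$

*(i) Let $\alpha>\alpha_c$, let $\mathcal E$ satisfy Assumption 4.1, and let $f_0\in\mathcal M$. Put $b=\sigma\sqrt{\alpha L}$ and $M_0=M_{x^\star}[f_0]$. Then, for all $n\ge1$,*
$$\frac1n\sum_{k=0}^{n-1}|m[f_k]-x^\star|^2\le\frac{4d\log(1+b)}{\mu(\alpha-\alpha_c)}+\frac1{n\tau}\Big(M_0+\frac{d/(2b)+M_0/\sigma^2}{\mu(\alpha-\alpha_c)}\Big).$$

*(ii) Let $0<\alpha<\alpha_c$. There are $L\ge\mu$ and $D_0>0$ such that, for every $D\ge D_0$, some objective satisfying Assumption 4.1 with constants $\mu,L$ has*
$$|m[f_k]-x^\star|\ge D/2\qquad\text{for all }k\ge0$$
*when $f_0=\mathcal N(0,\sigma^2I_d)$.*

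Part (i) follows from Lemma 2.1 with a Gaussian pair, averaged over the roles of the two parents. Part (ii) uses two narrow wells, placed along the direction that attains the maximum in (4.1).

**Remark 4.1.**

- The objectives in (ii) also satisfy [1, Assumption 4.1]. Hence no $\alpha<\alpha_c$ gives the conclusion of [1, Theorem 4.1] for all objectives with growth constant $\mu$, however long the time horizon and however modest the accuracy.
- For the Rastrigin function with the parameters $\gamma=0.2$ and $\sigma=0.1$ used in [1], part (i) applies to every $\alpha>2$, in every dimension.

### 4.1 Proof of Theorem 4.1(i)

Assume $x^\star=0$ and $\mathcal E(0)=0$. Note that $b\ge\Gamma$, since $\alpha>\alpha_c$ and $L\ge\mu$. Put $v=\sigma^2/(b(2+b))$. Take independent $Z\sim\mathcal N(0,vI_d)$ and $\zeta\sim\mathcal N(0,I_d)$, and set
$$Z'=\frac{Z+\sigma\zeta}{1+b}.$$
Then $Z'$ has the same law $\nu$ as $Z$, and $q(\cdot|z')$ is Gaussian with covariance $\sigma^2(1+b)^{-2}I_d$. With $a=b/(1+b)$, the second term on the right of (2.4) equals
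$$\frac d2-d\log(1+b)-\frac{d}{2(1+b)^2}-\frac{\sum_i(\gamma_i-a)^2}{2b(2+b)}-\frac{\mathbb E|\gamma\odot Y|^2}{2\sigma^2}.$$

We use $(\gamma_i-a)^2\le\gamma_i^2+b^2$, and the same bound for $1-\gamma_i$. We then average the two versions of (2.4) with the optimal weights $t$ and $1-t$ from (4.1). The averaged second term is at least
$$-d\log(1+b)-\frac{db}{2+b}-\frac{\Gamma^2}{2\sigma^2}M_{x^\star}[\eta_k].$$

For the first term, the relative entropy $\int\log R_k\,d\eta_k$ is non-negative. This means that $-\log\int e^{-\alpha\mathcal E}df_k\ge\alpha\int\mathcal E\,d\eta_k$. Therefore
$$\mathbb E\log R_k(Z)\ge\alpha\int\mathcal E\,d\eta_k-\alpha\,\mathbb E\,\mathcal E(Z)\ge\frac{\alpha\mu}2M_{x^\star}[\eta_k]-\frac{db}{2(2+b)}.$$
Since $2b/(2+b)\le\log(1+b)$, we obtain
$$\frac{\mathcal L_\nu(f_{k+1})-\mathcal L_\nu(f_k)}\tau\ge\frac\mu2(\alpha-\alpha_c)\,M_{x^\star}[\eta_k]-2d\log(1+b).$$

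By (2.3), $\mathcal L_\nu(f_n)-\mathcal L_\nu(f_0)\le d/(4b)+M_0/(2\sigma^2)$. Summing over $k<n$ gives
$$\frac1n\sum_{k<n}M_{x^\star}[\eta_k]\le\frac1{\mu(\alpha-\alpha_c)}\Big(4d\log(1+b)+\frac{d/(2b)+M_0/\sigma^2}{n\tau}\Big).$$

Finally, $m[f_{k+1}]=(1-\tau)m[f_k]+\tau m[\eta_k]$, so $|m[f_{k+1}]|^2\le(1-\tau)|m[f_k]|^2+\tau M_{x^\star}[\eta_k]$. Summing this inequality yields
$$\sum_{k<n}|m[f_k]|^2\le\frac{M_0}{\tau}+\sum_{k<n}M_{x^\star}[\eta_k],$$
and the claim follows. ∎

### 4.2 A two-well objective and proof of Theorem 4.1(ii)

Rescaling space by $\sigma$ replaces $\mu$ by $\mu\sigma^2$. We may therefore assume $\sigma=1$ and $\alpha\mu<\Gamma^2$. Fix $\kappa\in(\alpha\mu,\Gamma^2)$. Since $\kappa<1/2$, there is $\delta\in(0,\Gamma/3)$ with
$$\kappa+4\delta^2<\min\big\{(\Gamma-3\delta)^2,\ (1-3\delta)^2-\tfrac12\big\}.\tag{4.2}$$
Note that $\delta<1/4$. Choose $L>\mu$ so large that $\mu L/(L-\mu)\le\kappa/\alpha$ and $\alpha L\delta^2\ge6$. Let $e$ attain the maximum in (4.1), put $x^\star=De$, and define
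$$\mathcal E(x)=\min\Big\{\frac L2|x-x^\star|^2,\ \frac{\kappa D^2}{2\alpha}+\frac L2|x|^2\Big\}.$$
Young's inequality gives $\mu|x-x^\star|^2\le\frac{\mu L}{L-\mu}D^2+L|x|^2$, so Assumption 4.1 holds. The selection weight is proportional to
$$w(x)=\max\big\{e^{\kappa D^2/2-\alpha L|x-x^\star|^2/2},\ e^{-\alpha L|x|^2/2}\big\}.$$

Let $U_0=B_{\delta D}(0)$ and $U_1=B_{\delta D}(x^\star)$. We claim that, for large $D$, the conditions
$$\int w\,df\ge e^{-2\delta^2D^2},\qquad f(U_1)\le e^{-(1/2+\kappa+4\delta^2)D^2/2}\tag{4.3}$$
pass from $f$ to $g[f]$.

*The parents.* Let $f$ satisfy (4.3), and put $\eta=\eta[f]$. Outside $U_0\cup U_1$, the distance $s=\min\{|x|,|x-x^\star|\}$ is at least $\delta D$. There, for large $D$,
$$(1+|x|)\,w(x)\le(1+D+s)\,e^{D^2/4-\alpha Ls^2/2}\le e^{-2D^2}.$$
Together with $w\le e^{\kappa D^2/2}$ and (4.3), this gives
$$\eta(U_1)\le e^{-D^2/4},\qquad\int_{(U_0\cup U_1)^c}(1+|x|)\,d\eta\le e^{-D^2}.\tag{4.4}$$
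In particular, $\eta(U_0)\ge1/2$ and $|m[\eta]|\le D/2$ for large $D$.

*The first condition.* We use the inequality $|(1-\gamma)\odot x+\gamma\odot y|^2\le|x|^2+|y|^2$. With probability at least $1/4$ both parents lie in $U_0$, and then their combination has norm at most $\sqrt2\,\delta D$. Since $w\ge e^{-\alpha L/2}$ on $B_1(0)$,
$$\int w\,dg[f]\ge c\,e^{-(\sqrt2\,\delta D+1)^2/2}\ge e^{-2\delta^2D^2}$$
for large $D$, where $c>0$ does not depend on $D$.

*The second condition.* If both parents lie in $U_0$, their combination is at distance at least $(1-3\delta)D$ from $U_1$. If one lies in $U_0$ and the other in $U_1$, the combination is within $\sqrt2\,\delta D$ of $\gamma\odot x^\star$ or of $(1-\gamma)\odot x^\star$. By the choice of $e$, it is then at distance at least $(\Gamma-3\delta)D$ from $U_1$.

A mutation starting at distance $s$ from $U_1$ lands in $U_1$ with probability at most $D^de^{-s^2/2}$. Using (4.4) for the remaining cases, we obtain
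$$g[f](U_1)\le D^de^{-(1-3\delta)^2D^2/2}+2D^de^{-D^2/4-(\Gamma-3\delta)^2D^2/2}+e^{-D^2/2}+2e^{-D^2}.$$
By (4.2), each term is negligible compared with the second bound in (4.3) as $D\to\infty$. This proves the claim.

The same Gaussian estimates show that $f_0=G_1$ satisfies (4.3). Both conditions are preserved by convex combinations, so every $f_k$ satisfies them. Hence $|m[\eta_k]|\le D/2$ for all $k$. Since $m[f_0]=0$ and $m[f_{k+1}]=(1-\tau)m[f_k]+\tau m[\eta_k]$, we get $|m[f_k]|\le D/2$. As $|x^\star|=D$, it follows that $|m[f_k]-x^\star|\ge D/2$ for all $k$. ∎

## 5 Conclusions

Crossover limits the reach of a genetic algorithm even when the population is infinite and has mass everywhere. With rank-based selection, uniform blending and small mutations, on objectives satisfying Assumption 3.1, that reach is $\sigma\sqrt{2\log S}/\gamma$. Crossing a valley of width $D$ thus requires a tournament size of about $e^{\gamma^2D^2/2\sigma^2}$. With Boltzmann selection, quadratic growth of the objective compensates for crossover at all distances when $\alpha>\Gamma^2/(\mu\sigma^2)$, and this constant cannot be lowered.

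All results concern the kinetic model. The convergence and escape statements rely on Gaussian tails, and we do not estimate the population size needed to observe them. We have not treated the borderline cases, namely ties within the search radius and $\alpha=\alpha_c$. It also remains open where a rank-selected population ends up when it starts in a sublevel set much wider than $\rho$ and must make several successive jumps.
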